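# What degree-based goodness-of-fit tests can detect: optimality of the two-sided degree variance test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which exchangeable random graphs can be told apart from an Erdős–Rényi graph when only the degrees are observed. We first show that the degree variance test, once made two-sided, is consistent against every non-constant graphon. This includes the graphons under which each degree has exactly its null distribution. We then show that no other function of the degrees does better. For any sequence of graphons with comparable connection probabilities and no hubs, a consistent degree-based test exists if and only if this one is consistent, and this happens if and only if an explicit index diverges. The results cover all mean degrees much larger than $\log n$. In particular, two balanced communities can be detected from the degrees exactly when their signal-to-noise ratio is much larger than $\sqrt n$.

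**Keywords:** contiguity; degree variance; detection boundary; goodness-of-fit; graphon.

## 1 Introduction

The degrees are the cheapest summary of a network, and often the only one recorded. Their variance has served as an index of heterogeneity since Snijders (1981). Ouadah, Robin and Latouche (2020) turned it into a family of goodness-of-fit tests, which reject when the degree mean square is large. They observed that these tests may miss an alternative with the same edge and two-star densities as the null model.

For the Erdős–Rényi null, such alternatives are the *regular* graphons, which include balanced block models and spherical geometric graphs. Under them each degree has exactly its null binomial law, so the degrees might seem to carry no information. We determine when they do, and which test extracts it.

We use the following notation. The graph has $n$ nodes, adjacency matrix $Y$ and degrees $D=(D_1,\dots,D_n)$. Under $HER(\mathbf p)$ the edges are independent with probabilities $p_{ij}$, and $ER(p)$ is the case $p_{ij}=p$. Under $EG(\Phi)$, independent uniform variables $U_i$ on $[0,1]$ are drawn first, and $p_{ij}=\Phi(U_i,U_j)$. The graphon $\Phi$ may depend on $n$ in an arbitrary way. We test $ER(p)$ against $EG(\Phi)$, where $p=\iint\Phi$. Put $q=1-p$, $N=n-1$ and $\lambda=np$. The degree mean square and the degree variance are
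$$W=\frac1n\sum_i(D_i-Np)^2,\qquad V=\frac1n\sum_i(D_i-\bar D)^2 .$$
With $\hat p=\bar D/N$ and $\hat q=1-\hat p$, we standardize them as
$$T=\frac{W-Npq}{pq\sqrt{2n}},\qquad \widehat T=\frac{V-N\hat p\hat q}{\hat p\hat q\sqrt{2n}}.$$
The departure from the null is described by $K=\Phi-p$ and by
$$g(u)=\int K(u,v)\,dv,\qquad R(u,u')=\int K(u,v)K(u',v)\,dv,\qquad \tau=\iint R^2 .$$
The graphon is regular when $g=0$. The number $\tau$ is the four-cycle density of $K$. It equals $\sum_k\gamma_k^4$, where the $\gamma_k$ are the eigenvalues of $K$ as an integral operator. Writing $\|\cdot\|$ for the $L^2$ norm, we define
$$\Gamma=\Gamma_1+\Gamma_2,\qquad \Gamma_1=\frac{n^3\|g\|^4}{p^2},\qquad \Gamma_2=\frac{n\tau}{p^2}.$$
Our main result, Theorem 4, states that under Assumptions 1 and 2 below,
$$\text{some test based on }D\text{ is consistent}\iff |\widehat T|\xrightarrow{P}\infty\iff\Gamma\to\infty .$$

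The role of $\Gamma_1$ is known in particular models. Arias-Castro and Verzelen (2014) study the degree variance test for a planted dense subgraph, and Cammarata and Ke (2023) study it for mixed membership block models. Mukherjee and Sen (2021) use degrees to detect sparse degree corrections. For regular alternatives, the literature turns to cycles. Chatterjee, Dan and Bhattacharya (2024) and Grübel (2026) obtain tests consistent against all graphons from four-cycle counts, and the latter notes that the one-sided two-star test lacks this property. Dan (2026) shows that finitely many tree counts have no power against two balanced communities at a fixed signal-to-noise ratio. To our knowledge, neither the boundary given by $\Gamma_2$ nor a matching lower bound over all functions of the degrees has been obtained before.

Section 2 compares the degrees of an independent-edge graph with independent variables, as a tool for the lower bound. Section 3 treats exchangeable graphs: the behaviour of $T$ in Section 3.1, the lower bound in Section 3.2, and the consequences in Sections 3.3 and 3.4. Two moment computations are deferred to the Appendix.

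## 2 Independent random graph models

A constant $c\in(0,1/2)$ is fixed throughout. Unless indicated by a subscript, constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $c$ and on fixed exponents. Inequalities are meant for $n$ large.

**Assumption 1.** We have $p\le 1-c$ and $\lambda/\log n\to\infty$. All connection probabilities (the $p_{ij}$, or the values of $\Phi$) lie in $[cp,\ \min(p/c,1-c)]$.

### 2.1 Homogeneous graphs

Let $B=\mathrm{Bin}(N,p)$. The following result completes the work of McKay and Wormald (1997).

**Theorem 1** (Liebenau and Wormald, 2024, Proposition 1.1(i)). *Suppose that $\min\{m,\binom n2-m\}/\log n\to\infty$. Then the total variation distance between the degree sequence of a uniform graph with $m$ edges and $B^{\otimes n}$ conditioned to have sum $2m$ tends to $0$.*

**Corollary 1.** *Under Assumption 1, let $A_n$ be sets of sequences with even sum. If $\mathbb P_p(D\in A_n)\to0$ under $ER(p)$, then $B^{\otimes n}(A_n)\to0$.*

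*Proof.* Put $M=\binom n2$. For $|m-Mp|\le L\sqrt{Mpq}$, the local limit theorem gives $\mathrm{Bin}(2M,p)(2m)\le C_L\,\mathrm{Bin}(M,p)(m)$. Conditioning on the sum and applying Theorem 1, we get
$$B^{\otimes n}(A_n)\le L^{-2}+C_L\big(\mathbb P_p(D\in A_n)+o(1)\big).$$
Let $n\to\infty$ and then $L\to\infty$. ∎

### 2.2 Heterogeneous graphs

Each edge affects only two degrees. We use this through the next lemma.

**Lemma 1.** *Let $h_1,\dots,h_n$ be functions of independent variables, each variable entering at most two of them. Then $\mathbb V\sum h_i\le2\sum\mathbb Vh_i$. If the $h_i$ are nonnegative, then $\mathbb E\prod h_i\le\prod(\mathbb Eh_i^2)^{1/2}$.*

The first claim holds because each non-constant term of the Hoeffding decomposition receives contributions from at most two $h_i$. The second is the inequality of Finner (1992).

**Proposition 1.** *Let $P$ be the law of $D$ under $HER(\mathbf p)$, and let $Q$ be the product of its marginals. Under Assumption 1, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for $n$ large and uniformly in $\mathbf p$,*
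$$P(A)\le\varepsilon+C_\varepsilon Q(A)\quad\text{for all sets }A .$$

The proof uses the generating function of the degrees, as in McKay and Wormald (1990) and Barvinok and Hartigan (2013). We bound a weighted $L^2$ norm of this function rather than its coefficients, which avoids oscillatory integrals. The weight is that of spin coherent states, used for related norms by Arovas, Auerbach and Haldane (1988).

*Proof.* Write $s_{ij}=p_{ij}(1-p_{ij})$ and $b_{ij}=s_{ij}p_{ij}$, with zero diagonals. Put $\mu_i=\sum_jp_{ij}$, $v_i=\sum_js_{ij}\asymp\lambda$ and $\Sigma=\sum_iv_i$. Set
$$\nu_i=\Big\lceil \mu_i^2\Big/\sum_jp_{ij}^2\Big\rceil,\qquad \pi_i=\mu_i/\nu_i,\qquad \widehat Q=\bigotimes_i\mathrm{Bin}(\nu_i,\pi_i).$$
Then $\nu_i\asymp n$, $\pi_i\asymp p$, $\pi_i\le1-c$ and $\nu_i\pi_i^2=\sum_jp_{ij}^2+O(p^2)$. Hence $\hat v_i:=(\nu_i+1)\pi_i(1-\pi_i)=v_i(1+O(1/n))$.

*Step 1: truncation.* Given $D$, draw independent variables $\xi_i\sim\mathrm{Beta}(D_i+1,\nu_i-D_i+1)$ for those $i$ with $D_i\le\nu_i$. Put $a_i=(\xi_i-\pi_i)/(\pi_i(1-\xi_i))$. Given $D_i=k$, a change of variables shows that $a_i$ has density
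$$\widehat Q_i(k)\,\hat v_i\,(1+a)^k(1+\pi_ia)^{-\nu_i-2},\qquad a>-1. \tag{1}$$
Let $\delta=(\log n/\lambda)^{1/4}$. Put $\tilde a_i=a_i$ on the event $\{D_i\le\nu_i,\ |a_i|\le\delta\}$, and $\tilde a_i=0$ otherwise. Appendix A.1 shows that this event fails with probability smaller than any power of $n$, and that
$$\mathbb E\tilde a_i=O(\lambda^{-1}),\qquad \mathbb E\tilde a_i^3=O(\lambda^{-2}),\qquad \mathbb E|\tilde a_i|^k=O(\lambda^{-k/2}). \tag{2}$$
Define
$$\phi_i(a)=\sum_j\log(1+p_{ij}a)-(\nu_i+2)\log(1+\pi_ia),\qquad \beta_j(a)=\frac1{v_j}\sum_ib_{ij}a_i ,$$
and $m_*=\sum_iv_i\mathbb E\tilde a_i=O(n)$. For $|a|\le\delta$,
$$\phi_i(a)=-2\pi_ia+k_ia^3+O(p^2a^2+np^4a^4),\qquad k_i=O(np^3).$$
By (2), the first two moments of $\phi_i(\tilde a_i)$ are $O(1/n)$. By (2) and Lemma 1, $\mathbb E\beta_j(\tilde a)^2=O(n^{-2})$.

Let $\mathcal R$ be the set of vectors $a$ such that $\max_i|a_i|\le\delta$ and
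$$\sum_i\phi_i(a_i)\le L,\quad \sum_ip^4a_i^4\le \frac Ln,\quad \sum_j\beta_j(a)^2\le \frac Ln,\quad \Big|\sum_iv_ia_i-m_*\Big|\le L\sqrt\Sigma .$$
Put $\chi(d)=\mathbb P(a\in\mathcal R\mid D=d)$, with $\chi(d)=0$ if some $d_i>\nu_i$. By Lemma 1 and Markov's inequality, we can fix $L=L(\varepsilon)$ so that $\mathbb E\chi(D)\ge1-\varepsilon$. We will prove that
$$J:=\sum_{d\le\nu}\frac{P(d)^2}{\widehat Q(d)}\chi(d)\le C_L. \tag{3}$$

*Step 2: a Gaussian integral.* Let $F(z)=\mathbb E\prod_iz_i^{D_i}=\prod_{i<j}(1-p_{ij}+p_{ij}z_iz_j)$. From now on write $a_i=|z_i|^2-1$. By (1) and Parseval's identity in the arguments of the $z_i$,
$$J\le\int_{a\in\mathcal R}|F(z)|^2\prod_i\hat v_i(1+\pi_ia_i)^{-\nu_i-2}\,\frac{d^2z_i}{\pi}.$$
We have the identity
$$|1-p_{ij}+p_{ij}z_iz_j|^2=(1+p_{ij}a_i)(1+p_{ij}a_j)-s_{ij}|z_i-\bar z_j|^2 .$$
Using $1-x\le e^{-x}$ and $[(1+x)(1+y)]^{-1}\ge1-x-y$, we obtain
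$$J\le Ce^L\int_{a\in\mathcal R}e^{-H+\Delta}\prod_i\frac{v_i\,d^2z_i}\pi,$$
where
$$H=\sum_{i<j}s_{ij}|z_i-\bar z_j|^2,\qquad \Delta=\sum_{i\ne j}b_{ij}a_i|z_i-\bar z_j|^2 .$$

The form $H$ is invariant under a common real translation of the $z_i$. For $t\in\mathbb R$, write $z_i=t+w_i/\sqrt{v_i}$ with $w=x+\mathrm iy$, and let $\mathbf e=(\sqrt{v_i/\Sigma})_i$. For fixed $z$ we have $\sqrt{\Sigma/\pi}\int e^{-(\mathbf e\cdot x)^2}dt=1$. We insert this factor in the integral.

Let $S_{ij}=s_{ij}/\sqrt{v_iv_j}$ and $S'=S-\mathbf e\mathbf e^\top$. Then $S\mathbf e=\mathbf e$, the Frobenius norm $\|S'\|_F$ is bounded, and
$$x^\top(\mathrm{Id}\pm S)x=\sum_{i<j}s_{ij}\Big(\frac{x_i}{\sqrt{v_i}}\pm\frac{x_j}{\sqrt{v_j}}\Big)^2 .$$
Since $s_{ij}\asymp p$, comparison with the complete graph shows that the spectral radius of $S'$ is at most $1-1/C$. Moreover
$$H+(\mathbf e\cdot x)^2\ge\|w\|^2-\Lambda,\qquad \Lambda:=x^\top S'x-y^\top S'y.$$
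Using the symmetry $z\mapsto-z$, we arrive at
$$J\le C_L\sqrt\Sigma\int_0^\infty\mathbb E_w\big[\mathbf 1_{a\in\mathcal R}\,e^{\Lambda+\Delta}\big]\,dt, \tag{4}$$
where the $w_i$ are independent with density $e^{-|w|^2}/\pi$.

Let $\sigma_k$ be the eigenvalues of $S'$. For some $r>1$ depending only on $c$,
$$\mathbb E_we^{r\Lambda}=\prod_k(1-r^2\sigma_k^2)^{-1/2}\le C. \tag{5}$$
Define $m$ by $1/r+4/m=1$.

*Step 3: localizing $t$.* Let $t_*=(1+(m_*-n)/\Sigma)^{1/2}=1+O(1/\lambda)$ and $h=\sqrt\Sigma\,|t-t_*|$. We have
$$\sum_iv_ia_i-m_*=\Sigma(t^2-t_*^2)+2t\sqrt\Sigma\,\mathbf e\cdot x+\|w\|^2-n .$$
Dividing by $(t+t_*)\sqrt\Sigma$, we see that $a\in\mathcal R$ implies
$$h\le2L+2|\mathbf e\cdot x|+2\big|\|w\|^2-n\big|/\sqrt\Sigma .$$
As $\Sigma\ge n$, every fixed exponential moment of the right side is bounded. Hence, for every fixed $k$,
$$\mathbb P_w(a\in\mathcal R)\le C_{L,k}\,e^{-kh}. \tag{6}$$

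*Step 4: the perturbation $\Delta$.* Put $\alpha_i=\sum_jb_{ij}/v_i=O(p)$ and $M_{ij}=b_{ij}/(p\sqrt{v_iv_j})=O(1/n)$. Expanding the squares gives
$$\Delta=\sum_i\alpha_ia_i|w_i|^2+\sum_j\beta_j(a)|w_j|^2-2\,\mathrm{Re}\sum_ipa_iw_i(Mw)_i .$$
Let $\Psi=\sum_i\min(|w_i|^4/n,\ \sqrt\delta\,|w_i|^2)$. If $\max|\theta_i|\le\sqrt\delta$ and $\sum\theta_i^2\le L/n$, then $\sum\theta_i|w_i|^2\le L+\Psi$. On $\mathcal R$ this applies to $\theta_i=\beta_i(a)$ and to $\theta_i=p^2a_i^2$. So on $\mathcal R$, for any $\eta>0$,
$$\Delta\le\sum_i\alpha_i[a_i]\,|w_i|^2+\eta\|Mw\|^2+(1+\eta^{-1})(L+\Psi), \tag{7}$$
where $[\,\cdot\,]$ is the projection onto $[-\delta,\delta]$.

Choose a constant $\eta$ with $m\eta\|M\|_F^2\le1/2$. Then $\mathbb E_we^{m\eta\|Mw\|^2}\le2$. For every fixed $k$,
$$\mathbb E_we^{k\Psi}\le\Big(1+\frac kn\,\mathbb E_w|w_1|^4e^{k\sqrt\delta|w_1|^2}\Big)^n\le C_k .$$

It remains to treat $Z_i=m\alpha_i[a_i]|w_i|^2$. For fixed $t$ these variables are independent, and $|Z_i|\le|w_i|^2/2$. If $t\le2$, then
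$$[a_i]=[2tx_i/\sqrt{v_i}]+O\big(|t-1|+|w_i|^2/\lambda\big),$$
and the first term is odd in $x_i$. Therefore both $|\mathbb E_wZ_i|$ and $\mathbb E_wZ_i^2e^{|Z_i|}$ are at most $Cp(|t-1|+1/\lambda)$. The same bound is trivial for $t>2$. Since $e^Z\le1+Z+Z^2e^{|Z|}$ and $\lambda\le C\sqrt\Sigma$,
$$\mathbb E_we^{\sum_iZ_i}\le e^{C\lambda|t-1|+C}\le Ce^{Ch}.$$

Apply Hölder's inequality in (4), with exponent $r$ for $e^\Lambda$, and exponent $m$ for the indicator and for each of the three terms of (7). By (5), and (6) with $k$ large, the expectation in (4) is at most $C_Le^{-h}$. Integrating over $t$ proves (3).

*Step 5: conclusion.* By Cauchy–Schwarz, $P(A)\le\varepsilon+(J\widehat Q(A))^{1/2}$ for every $A$. Lemma 1 gives
$$\mathbb E_P\big(\widehat Q(D)/Q(D)\big)^{1/2}\le\prod_i\big(\mathbb E_P\,\widehat Q_i(D_i)/Q_i(D_i)\big)^{1/2}\le1,$$
so $P(\widehat Q>\varepsilon^{-2}Q)\le\varepsilon$. Hence
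$$P(A)\le2\varepsilon+\varepsilon^{-1}(JQ(A))^{1/2}\le3\varepsilon+\varepsilon^{-3}JQ(A).\qquad ∎$$

## 3 Exchangeable random graph models

The next condition excludes hubs. It says that the expected degree of a node, given its latent position, is within a bounded number of standard deviations of $Np$. Every regular graphon satisfies it.

**Assumption 2.** $\|g\|_\infty\le c^{-1}\sqrt{p/n}$.

Since the operator norm of $K$ is at most $\tau^{1/4}$, we always have
$$\|Kg\|\le\tau^{1/4}\|g\|. \tag{8}$$

### 3.1 Asymptotic behaviour of the degree mean square

**Theorem 2.** *Suppose that $p\le1-c$, $\lambda\to\infty$ and $\Phi\le p/c$. Under $EG(\Phi)$, both $|T|$ and $|\widehat T|$ tend to infinity in probability in each of the following cases:*

*(i) $\Gamma_2\to\infty$;*

*(ii) $\Gamma_1\to\infty$ and Assumption 2 holds.*

For a regular graphon $\mathbb ET=0$, so (i) cannot come from a shift of the mean. It is an anti-concentration statement.

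*Proof.* Put $\kappa=n\|g\|^2/p\le C\lambda$ and $X_{ij}=Y_{ij}-p$. Passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity. We have
$$\mathbb E\Big(\sum_{i<j}X_{ij}\Big)^2=\binom n2pq+n(n-1)(n-2)\|g\|^2=O\big(n^2p(1+\kappa)\big). \tag{9}$$
Hence $\hat p\hat q/(pq)\to1$ in probability. As $V=W-(\bar D-Np)^2$, the numerators of $T$ and $\widehat T$ differ by $O_P\big(p(1+\kappa)+\sqrt{p(1+\kappa)}\big)$. This is $o_P(p\sqrt n)$ if $\kappa$ is bounded, and $o_P(\kappa\lambda)$ if $\kappa\to\infty$. The estimates below therefore cover both statistics.

Suppose first that $\kappa\to\infty$. The sum $\sum_ig(U_i)^2$ has mean $\kappa p$ and variance $O(\kappa p^3)$. Given $U_i$, the degree $D_i$ is $\mathrm{Bin}(N,p+g(U_i))$. Thus
$$nW\ge\tfrac12N^2\sum_ig(U_i)^2-\sum_i\big(D_i-Np-Ng(U_i)\big)^2=\big(\tfrac12+o_P(1)\big)\kappa n^2p,$$
and $T\to\infty$. From now on $\kappa$ is bounded.

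*Step 1: reduction to the latent positions.* Let $\sum^*$ run over ordered triples of distinct indices. Then
$$n(W-Npq)=2(1-2p)\sum_{i<j}X_{ij}+\sum\nolimits^*X_{ij}X_{ik}.$$
The first term is $o_P(n^{3/2}p)$ by (9). Write $X_{ij}=K_{ij}+\epsilon_{ij}$ with $K_{ij}=K(U_i,U_j)$. Given $U$, the $\epsilon_{ij}$ are independent and centred, with variance $O(p)$. Therefore
$$\mathbb E\Big(\sum\nolimits^*\epsilon_{ij}\epsilon_{ik}\Big)^2=O(n^3p^2),\qquad \mathbb E\Big(\sum\nolimits^*\epsilon_{ij}K_{ik}\Big)^2\le Cn^2p\,(np^2+n^2\|g\|^2).$$
Consider the kernel $K(u,v)K(u,v')-R(v,v')-g(u)^2+\|g\|^2$. Its only Hoeffding components are indexed by $\{u,v\}$, $\{u,v'\}$ and $\{u,v,v'\}$. Their norms are $O(p\|g\|)$, $O(p\|g\|)$ and $O(p^2)$. Its sum over triples thus has second moment $O(n^4p^2\|g\|^2+n^3p^4)$. Altogether,
$$T=\frac{n-2}n\,\frac{G}{pq\sqrt{2n}}+O_P(1),\qquad G=\sum_{j\ne k}R(U_j,U_k)+N\sum_i\big(g(U_i)^2-\|g\|^2\big). \tag{10}$$

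*Step 2: proof of (i).* Let
$$R_0(u,v)=R(u,v)-Kg(u)-Kg(v)+\|g\|^2,\qquad \tau_0=\iint R_0^2 .$$
This kernel has zero marginals, and $|R_0|\le Cp$. By (8), $\tau_0\le\tau\le\tau_0+2\sqrt\tau\|g\|^2$. So $\sqrt\tau\le\sqrt{\tau_0}+2\|g\|^2$, and
$$\varepsilon_n:=p/\sqrt{n\tau_0}\to0 .$$

We use the decoupling inequality of Costello, Tao and Vu (2006), which is Cauchy–Schwarz applied twice. Split the nodes into halves $I_1,I_2$, and take an independent copy $U'$ of $U$. The probability that $|G|\le Lp\sqrt n$ for all four choices of $U$ or $U'$ on the two halves is at least $\mathbb P(|G|\le Lp\sqrt n)^4$. Taking the alternating sum of the four values gives
$$\mathbb P\big(|G|\le Lp\sqrt n\big)^4\le\mathbb P\Big(\Big|\sum_{j\in I_1}\big(f(U_j)-f(U_j')\big)\Big|\le2Lp\sqrt n\Big), \tag{11}$$
where $f=\sum_{k\in I_2}\big(R_0(\cdot,U_k)-R_0(\cdot,U_k')\big)$ has integral zero.

Let $s(u)^2=\int R_0(u,v)^2dv$ and fix $\eta>0$. By the Berry–Esseen theorem,
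$$\mathbb P\big(|f(u)|\le\eta\sqrt n\,s(u)\big)\le C\eta+\frac{Cp}{\sqrt n\,s(u)} .$$
The integral of this bound against the probability measure $s(u)^2du/\tau_0$ is at most $C(\eta+\varepsilon_n)$. By Markov's inequality, $\|f\|^2\ge\eta^2n\tau_0/2$ outside an event of probability $C(\eta+\varepsilon_n)$. Also
$$\mathbb E\|f\|_4^4\le C\int(n^2s^4+np^2s^2)\le Cn^2p^2\tau_0 .$$

Apply Berry–Esseen again, conditionally on $f$, and use $\|f\|_3^3\le\|f\|\,\|f\|_4^2$. The conditional probability on the right of (11) is at most
$$\frac{CLp}{\|f\|}+\frac{C\|f\|_4^2}{\sqrt n\,\|f\|^2}.$$
So (11) is at most $C\eta+C(1+L/\eta+\eta^{-2})\varepsilon_n$. Letting $n\to\infty$ and then $\eta\to0$ shows that $|G|/(p\sqrt n)\to\infty$ in probability. By (10), this proves (i).

*Step 3: proof of (ii).* By (i) we may assume that $\Gamma_2$ is bounded. We have $\mathbb EG=nN\|g\|^2\sim p\sqrt{n\Gamma_1}$. By (8) and Assumption 2,
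$$\mathbb VG\le C\big(n^2\tau+n^3\|Kg\|^2+n^3\|g\|_\infty^4\big)\le Cnp^2\big(\Gamma_2+\sqrt{\Gamma_1\Gamma_2}+1\big).$$
Chebyshev's inequality and (10) conclude the proof. ∎

**Remark 1.** Let $\Phi$ be fixed, regular and non-constant. By (10) and the limit theorem for degenerate $U$-statistics (van der Vaart, 1998, Chapter 12),
$$\frac{W-Npq}{n}\xrightarrow{D}\sum_k\gamma_k^2(Z_k^2-1),$$
where the $Z_k$ are independent standard normal variables. Limits of this type are known for subgraph counts in regular graphons (Bhattacharya, Chatterjee and Janson, 2023). The normal limit stated by Ouadah et al. (2020) for exchangeable graphs must therefore be read as excluding this case.

The terms $-\gamma_k^2$ reflect the smaller variance of the degrees given $U$. The terms $\gamma_k^2Z_k^2$ reflect the random imbalance of the sample of latent positions. The two effects cancel on average, but not in a given graph. For two equal blocks, the usual one-sided test has limiting power $\mathbb P(Z_1^2>1)\approx0.317$ at every level.

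### 3.2 Contiguity of the degree sequence

Let $\widetilde D_1,\dots,\widetilde D_n$ be independent given $U$, each with the conditional law of the corresponding $D_i$. Let $\widetilde P$ be their joint unconditional law. We write $\mathrm{KL}$ for relative entropy.

**Proposition 2.** *Under Assumptions 1 and 2, $\mathrm{KL}(\widetilde P\,\|\,B^{\otimes n})\le C(1+\Gamma)$.*

The proof applies the chain rule one node at a time, as Bubeck and Ganguly (2018) do for Wishart matrices. The point is that all the other degrees and latent positions together carry information of order only $(1+\Gamma)/n$ about one degree.

*Proof.* Let $\mathcal F$ be generated by $(U_j,\widetilde D_j)_{j\le N}$. By the chain rule, convexity and exchangeability,
$$\mathrm{KL}(\widetilde P\,\|\,B^{\otimes n})\le n\mathcal K,\qquad \mathcal K=\mathbb E\,\mathrm{KL}\big(\mathcal L(\widetilde D_n\mid\mathcal F)\,\|\,B\big).$$

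*Step 1: change of measure.* Condition on $U_1,\dots,U_N$ and put $x_j(u)=K(u,U_j)$. Let $M_j$ be the conditional law of the number of neighbours of $j$ among the first $N$ nodes. Define
$$\bar M_j=M_j*\mathrm{Bern}(p),\qquad s_j(k)=\frac{M_j(k-1)-M_j(k)}{\bar M_j(k)} .$$
Given also $U_n=u$, the variable $\widetilde D_j$ has density $1+x_j(u)s_j$ with respect to $\bar M_j$. By Assumption 1, this density is at least $c$. Under $\bar M_j$ the function $s_j$ is centred, and Appendix A.2 shows that
$$\bar M_j(s_j^4)\le C\lambda^{-2}. \tag{12}$$
In particular $I_j:=\bar M_j(s_j^2)\le I$, for a deterministic number $I=C/\lambda$.

Let $\bar{\mathbb P}$ be the law under which $U_1,\dots,U_N$ are independent and uniform and, given them, the $\widetilde D_j$ are independent with laws $\bar M_j$. Let $\nu_u$ be the law of a sum of independent $\mathrm{Bern}(p+x_j(u))$ variables, $j\le N$. Put
$$\ell(u)=\prod_{j\le N}\big(1+x_j(u)s_j(\widetilde D_j)\big),\qquad \bar\ell=\int\ell(u)\,du,\qquad f=\int\ell(u)\frac{d\nu_u}{dB}\,du .$$
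The true law has density $\bar\ell$ with respect to $\bar{\mathbb P}$ on $\mathcal F$. The conditional law of $\widetilde D_n$ has density $f/\bar\ell$ with respect to $B$. Writing $\mathcal V$ for the variance of $f$ under $B$, Jensen's inequality gives
$$\mathcal K\le\bar{\mathbb E}\,\bar\ell\log(1+\mathcal V/\bar\ell^{\,2})\le\bar{\mathbb E}\min\big(\mathcal V/\bar\ell,\ \sqrt{\mathcal V}\big).$$

Since $\log(1+y)\ge y-Cy^2$ whenever $1+y\ge c$,
$$\log\bar\ell\ge\int\log\ell(u)\,du\ge\sum_j\big(g(U_j)s_j-Cp^2s_j^2\big).$$
Given the $U_j$, the right side has mean at least $-C$ under $\bar{\mathbb P}$. Its variance is $O(1/n)$, by (12) and Assumption 2. Hence $\bar{\mathbb P}(\bar\ell<1/C)=O(1/n)$ for a suitable $C$. On this exceptional event we use $\sqrt{\mathcal V}\le1+\mathcal V$. We obtain
$$\mathcal K\le C\,\bar{\mathbb E}\mathcal V+C/n. \tag{13}$$

*Step 2: orthogonal expansion.* Let $e_k$ be the elementary symmetric polynomials. The orthonormal Krawtchouk polynomials of $B$ are given, for $y\in\{0,1\}^N$, by
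$$\psi_k\Big(\sum_jy_j\Big)=c_k\,e_k(y_1-p,\dots,y_N-p),\qquad c_k^{-2}=\binom Nk(pq)^k .$$
Thus $\nu_u(\psi_k)=c_ke_k(x(u))$. By Parseval's identity,
$$\bar{\mathbb E}(\mathcal V\mid U)=\sum_{k=1}^Nc_k^2\sum_{S\subset\{1,\dots,N\}}\Big(\prod_{j\in S}I_j\Big)\Big(\int e_k(x(u))\prod_{j\in S}x_j(u)\,du\Big)^2 .$$
All terms are nonnegative, so we may replace each random $I_j$ by $I$. This restores independence over $j$:
$$\bar{\mathbb E}\mathcal V\le\iint\Xi\,du\,du',\qquad \Xi=\sum_{k=1}^Nc_k^2\,\mathbb E\Big[e_k(x(u))\,e_k(x(u'))\prod_j\big(1+Ix_j(u)x_j(u')\big)\Big].$$
The last expectation is the coefficient of $y^kz^k$ in $(A+\alpha y+\alpha'z+\beta yz)^N$, where
$$A=1+IR(u,u'),\qquad \alpha=g(u)+\eta(u,u'),\qquad \alpha'=g(u')+\eta(u',u),$$
$$\eta(u,u')=I\!\int K(u,v)^2K(u',v)\,dv,\qquad \beta=R(u,u')+I\!\int K(u,v)^2K(u',v)^2\,dv .$$
Note that $\eta=O(p^2/n)$ and $\beta=R+O(p^3/n)$. With $\rho=\beta/(pq)$ and $\omega=N\alpha\alpha'/(pq)$, the multinomial theorem gives
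$$\Xi=\sum_{m+l\ge1,\ m+2l\le N}\binom{m+l}m\binom{N-m-l}{l}N^{-l}\rho^m\omega^lA^{N-m-2l}. \tag{14}$$

*Step 3: summing the series.* By Assumption 1, $\Phi(1-\Phi)\ge c^2p$. Hence
$$R(u,u)\le pq+(1-2p)g(u)-c^2p .$$
Assumption 2 gives $\|g\|_\infty=o(p)$, so Cauchy–Schwarz yields $|\rho|\le1-c^2/2$. Assumption 2 also gives $|\omega|\le C$. For $0\le j\le N$ we have $|A^j-1|\le C|R|/p\le C$.

Up to a constant, the series (14) is therefore dominated term by term by
$$\sum_{m,l\ge0}\binom{m+l}m|\rho|^m\frac{|\omega|^l}{l!}=\frac1{1-|\rho|}\exp\frac{|\omega|}{1-|\rho|}.$$
The terms with $m+l\ge2$ contribute $O(\rho^2+\omega^2)$. Treating the two remaining terms separately, we get
$$\Xi=\rho+\frac{N-1}N\,\omega+O\big(\rho^2+\omega^2+R^2/p^2\big).$$
For the quadratic terms,
$$\iint\Big(\rho^2+\frac{R^2}{p^2}\Big)\le C\,\frac{1+\Gamma_2}n,\qquad \iint\omega^2\le\frac{Cn^2}{p^2}\Big(\|g\|^2+\frac{p^4}{n^2}\Big)^2\le C\,\frac{1+\Gamma_1}n .$$
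For the linear terms, $\iint R=\|g\|^2=O(p/n)$ gives $\iint\rho=O(1/n)$. Next, $\int g=0$, and
$$\Big|\iint g(u')\eta(u,u')\,du\,du'\Big|=I\,\Big|\iint K(u,v)^2\,Kg(v)\,du\,dv\Big|\le\frac{Cp}n\|Kg\| .$$
With (8), this yields
$$\Big|\iint\omega\Big|\le C\tau^{1/4}\|g\|+\frac Cn=\frac{Cp(\Gamma_1\Gamma_2)^{1/4}+C}n .$$
Thus $\bar{\mathbb E}\mathcal V\le C(1+\Gamma)/n$, and (13) completes the proof. ∎

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\Gamma$ is bounded. Then the law of $D$ under $EG(\Phi)$ is contiguous to its law under $ER(p)$. That is, $\mathbb P_p(D\in A_n)\to0$ implies $\mathbb P_\Phi(D\in A_n)\to0$.*

*Proof.* We may discard from $A_n$ the sequences with odd sum. By Corollary 1, $B^{\otimes n}(A_n)\to0$. By Proposition 2 and the entropy inequality,
$$\widetilde P(A_n)\le\frac{\mathrm{KL}(\widetilde P\,\|\,B^{\otimes n})+\log2}{\log(1/B^{\otimes n}(A_n))}\to0 .$$
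Apply Proposition 1 conditionally on $U$ and integrate. This gives $\mathbb P_\Phi(D\in A_n)\le\varepsilon+C_\varepsilon\widetilde P(A_n)$ for every $\varepsilon>0$ and $n$ large. ∎

### 3.3 Test and power

Under $ER(p)$ with $\lambda\to\infty$ and $p\le1-c$, the degree variance is asymptotically normal, with mean $Npq+O(p)$ and variance asymptotic to $2np^2q^2$ (Ouadah et al., 2020; Brune, Flossdorf and Jentsch, 2023, Section 4.1). By (9), $T$ and $\widehat T$ are then asymptotically standard normal.

The *two-sided degree variance test* rejects when $|\widehat T|$ exceeds the $1-\alpha/2$ normal quantile. It has asymptotic level $\alpha$ and uses neither $p$ nor $\Phi$. Its competitors below may use both.

**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) some sequence of tests based on $D$ has level tending to $0$ under $ER(p)$ and power tending to $1$ under $EG(\Phi)$;*

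*(b) for every $\alpha\in(0,1)$, the power of the two-sided degree variance test tends to $1$;*

*(c) $\Gamma\to\infty$.*

*Proof.* Theorem 2 shows that (c) implies (b). Under (b), $|\widehat T|\to\infty$ in probability, and a slowly increasing critical value gives (a). If (c) fails, then $\Gamma$ is bounded along a subsequence, and Theorem 3 rules out (a). ∎

Recall that the cut norm is $\|K\|_\square=\sup_{S,S'}|\int_{S\times S'}K|$.

**Corollary 2.** *Fix $p\in(0,1)$, and let $r_n\to0$. Consider all graphons of density $p$ with $\|\Phi-p\|_\square\ge r_n$, with no further assumption.*

*(i) If $n^{1/4}r_n\to\infty$, the power of the two-sided degree variance test tends to $1$ uniformly over this class. In particular, the test is consistent against every fixed non-constant graphon.*

*(ii) If $n^{1/4}r_n$ is bounded, no test based on $D$ has vanishing level and power tending to $1$ uniformly over this class.*

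*Proof.* We have $\|K\|_\square\le\tau^{1/4}$, so in case (i) Theorem 2(i) applies to every sequence in the class. For (ii), take two equal blocks, with $K=4r_n$ within blocks and $K=-4r_n$ between them. Then $\|K\|_\square=r_n$ and $\Gamma=n(4r_n)^4/p^2$ is bounded, so Theorem 3 applies. ∎

#### Particular cases: block models and geometric graphs

Both models below are regular, and we suppose that Assumption 1 holds.

**Block models.** Take $k\ge2$ equally likely blocks, where $k$ may grow with $n$. Let the connection probability be $a/n$ within blocks and $b/n$ between them. The kernel $K$ has the single nonzero eigenvalue $(a-b)/(kn)$, with multiplicity $k-1$. Hence
$$\Gamma=\frac{k-1}n\,\mathrm{SNR}^2,\qquad \mathrm{SNR}=\frac{(a-b)^2}{k(a+(k-1)b)} .$$
The communities can be consistently detected from the degrees if and only if $\mathrm{SNR}\gg\sqrt{n/k}$. When the whole graph is observed, the threshold for $k=2$ is at $\mathrm{SNR}$ of order one (Banerjee, 2018).

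**Geometric graphs.** Let the latent positions be uniform on the unit sphere of $\mathbb R^d$, with $d\to\infty$. Let $\Phi(x,y)$ have density $p$ and be proportional to $\varphi(\sqrt d\,\langle x,y\rangle)$. Here $\varphi$ is fixed, nondecreasing, non-constant and bounded between positive constants.

Linear functions are eigenfunctions of $K$, with multiplicity $d$ and eigenvalue $\mathbb E[\Phi(x,y)\langle x,y\rangle]$, which is of order $p/\sqrt d$. Every nonzero eigenvalue has multiplicity at least $d$, and $\sum\gamma_k^2=O(p^2)$, so $\max\gamma_k^2=O(p^2/d)$. Thus $\tau$ is of order $p^4/d$. The geometry can be consistently detected from the degrees if and only if $d\ll np^2$.

**Remark 2.** Assumption 2 cannot be dropped from Theorem 4. Take $p=1/2$ and $K(u,v)=g(u)+g(v)$, with $g=n^{-0.4}(\mathbf 1_{[0,n^{-0.9}]}-n^{-0.9})$. Then $\|g\|^2\le n^{-1.7}$ and $\tau=2\|g\|^4$, so $\Gamma\to0$. Yet about $n^{0.1}$ nodes have degree $n/2+(1+o(1))n^{0.6}$, and the maximum degree detects them.

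**Remark 3.** Theorem 3 rules out consistent tests. It does not give the best power at a fixed level when $\Gamma$ is bounded. It also does not cover graphons taking the values $0$ or $1$, although Theorem 2 does.

### 3.4 Case of sparse graphs

The results above already allow $p\to0$. They identify $\sqrt n$ as the critical mean degree for regular alternatives.

**Corollary 3.** *Let $\Phi$ be regular and satisfy Assumption 1.*

*(i) If $np=O(\sqrt n)$, no test based on $D$ is consistent in the sense of Theorem 4(a).*

*(ii) If $\Phi=p\,\Phi^*$ for a fixed non-constant $\Phi^*$, and $np/\sqrt n\to\infty$, the two-sided degree variance test is consistent.*

*Proof.* Since $|K|\le p/c$, we have $\Gamma=n\tau/p^2\le Cnp^2$. In case (ii), $\tau/p^4$ is a positive constant. Apply Theorem 4. ∎

## A Appendix

### A.1 Proof of the moment bounds (2)

We drop the index $i$. Recall that $\mu\le(1-c)\nu$. Given $D$, the variable $\xi$ is the $(D+1)$-th smallest of $\nu+1$ independent uniform variables. Chernoff's bound, applied to $D$ and then to this order statistic, shows the following for any fixed $c'>0$. Outside an event of probability $C\exp(-\lambda\delta^2/C_{c'})$, we have $|D-\mu|\le c'\delta\mu$ and $|\xi-\pi|\le3c'\delta\pi$. For $c'$ small, these imply $D\le\nu$ and $|a|\le\delta$.

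As $\lambda\delta^2/\log n\to\infty$, the exceptional probability is smaller than any power of $n$. All variables below are polynomially bounded, so exceptional events do not affect the estimates.

Let $\bar\xi=\mathbb E(\xi\mid D)=(D+1)/(\nu+2)$. Write $u=(\xi-\pi)/\pi=u_1+u_2$, with
$$u_1=\frac{\bar\xi-\pi}\pi=\frac{D-\mu+1-2\pi}{(\nu+2)\pi},\qquad u_2=\frac{\xi-\bar\xi}\pi .$$
The same tail bounds give $\mathbb E|u_1|^k+\mathbb E|u_2|^k=O(\lambda^{-k/2})$. The second and third central moments of $D$ are $O(\lambda)$, so $\mathbb Eu_1=O(\lambda^{-1})$ and $\mathbb Eu_1^3=O(\lambda^{-2})$. The moments of the Beta law give $\mathbb E(u_2\mid D)=0$ and
$$\mathbb E(u_2^2\mid D)=\frac{\bar\xi(1-\bar\xi)}{\pi^2(\nu+3)}=\frac{1-\pi}{\pi(\nu+3)}+O\Big(\frac{|u_1|}\lambda\Big),$$
$$\mathbb E(u_2^3\mid D)=\frac{2\bar\xi(1-\bar\xi)(1-2\bar\xi)}{\pi^3(\nu+3)(\nu+4)}=O\Big(\frac{1+|u_1|}{\lambda^2}\Big).$$
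Hence $\mathbb Eu=O(\lambda^{-1})$ and $\mathbb Eu^3=O(\lambda^{-2})$. Finally, $a=u/(1-\pi)+O(u^2)$ when $|a|\le\delta$, and (2) follows. ∎

### A.2 Proof of the bound (12)

We drop the index $j$. Then $M$ is the law of $X=\sum_ly_l$, a sum of $n-2$ independent $\mathrm{Bern}(p_l)$ variables, with mean $\mu\asymp\lambda$. Put $q_l=1-p_l$ and $\theta=M(X+1)/M(X)$. By the definition of $s$,
$$\bar M(s^4)=\frac{M(0)}{q^3}+\mathbb E\,\frac{(1-\theta)^4}{(p+q\theta)^3}.$$
We have $(k+1)M(k+1)=\sum_l(p_l/q_l)\,\mathbb P(y_l=0,\ X=k)$. This identity gives $0\le\theta\le Cn$ and
$$1-\theta=\frac{1+\zeta}{X+1},\qquad \zeta=\mathbb E\Big(\sum_l\frac{y_l-p_l}{q_l}\ \Big|\ X\Big).$$
By Jensen's inequality, the fourth and exponential moments of $\zeta$ are at most those of the independent sum inside the conditional expectation. So $\mathbb E\zeta^4=O(\lambda^2)$, and the event
$$\{X\ge\mu/2,\ 1+|\zeta|\le\mu/4\}$$
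fails with probability at most $Ce^{-\lambda/C}$.

On this event $\theta\ge1/2$, so its contribution to the expectation is at most $C\mu^{-4}\mathbb E(1+|\zeta|)^4=O(\lambda^{-2})$. Off this event the integrand is $O(n^7)$. Since $\lambda/\log n\to\infty$, that contribution is $O(\lambda^{-2})$ as well, and so is $M(0)\le e^{-\mu}$. ∎
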